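# Rounds versus Message Size in Distributed Convex Optimization with Many Small Agents

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how many communication rounds $N$ agents need to minimize, to accuracy $\epsilon$, a sum of Lipschitz convex functions on $d$-dimensional balls under known affine coupling constraints. The dimension $d$ is fixed, computation is unrestricted, and each agent sends $N^\sigma$ bits per round, with $\sigma>0$. It is shown that $N^{\max\{0,\,1/2-2\sigma/d\}+o(1)}\log(1/\epsilon)$ rounds suffice, which improves on the $\sqrt N$ bound of interior point methods. Conversely, for $d\ge5$, every protocol needs $N^{\beta}\log(1/\epsilon)$ rounds whenever $0<\beta<1/2-2(\sigma+3)/(d-4)$, $N$ is large, and $e^{-\sqrt N}\le\epsilon\le N^{-C}$ for a suitable constant $C$. For $\sigma\le d/4$, the two exponents differ by at most $8/(d-4)$. In particular, no matrix update strategy for ALADIN with messages of a given polynomial size achieves an exponent below $1/2$ uniformly over all fixed $d$.

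## 1 Introduction

Decomposition methods alternate between local computations and a coordination step. Houska, Kouzoupis, Jiang, and Diehl [8] analyze one such method, ALADIN, in which the agents solve local problems and report gradients and scaling matrices. Their aim is a method that is insensitive to scaling and communicates as little as possible, and they raise the question of whether second order information is worth its cost. They establish global convergence and fast local convergence under suitable assumptions, but no bound on the number of rounds. Global convergence with Hessian updates has since been studied for consensus problems in [6].

Bounds that do not depend on conditioning are provided by interior point methods. For $N$ agents with a bounded number of variables each, path following with self-concordant barriers takes $O(\sqrt N\log(N/\epsilon))$ iterations [10,11]. The total number of subgradient evaluations can be made nearly linear in $N$ [5], but that result does not reduce the number of rounds.

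Existing lower bounds leave open whether the number of rounds has to grow like $\sqrt N$. The multi-round bounds of Arjevani and Shamir [1] use high-dimensional local functions and restrict how iterates are generated. Bounds for parallel optimization [4] assume that the objective is accessible only through an oracle, whereas an agent knows its own function completely. The bounds in [14,15] count bits. Assadi, Karpov, and Zhang [2] trade rounds against communication for linear programs with few variables and many constraints, which is a different regime.

The goal of this paper is to find out what richer local information can achieve at best. We therefore allow arbitrary messages and arbitrary computations, and limit only the message length.

### 1.1 Contribution

Section 2 states the main results. Up to an error $O(1/d)$ in the exponent of $N$, and at inverse polynomial accuracy, messages of $s$ bits lead to

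$$1+\sqrt N\,/\,s^{2/d}\qquad\text{rounds.}$$

Section 3 proves the upper bound by means of a protocol that uses no barrier functions. This protocol is economical in communication, but we do not claim that its computations are efficient. Section 4 proves the lower bound, which holds for all randomized protocols. It is informative for $d>16+4\sigma$. The exact exponent for small $d$ is not determined here.

The lower bound is a reduction from pointer chasing [9,12]. It borrows three classical ideas: set systems built from polynomials [13], the conversion of nonnegative factorizations into constraints [16], and the interpolation of convex functions from tangents.

### 1.2 Notation

The norm $\|\cdot\|$ is Euclidean, $\mathbf 1[\cdot]$ is an indicator, and $a_-=\max\{-a,0\}$. Unless stated otherwise, constants may depend on the fixed parameters $d,\sigma,\beta$. Auxiliary symbols are local to their section.

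## 2 Communication protocols

We consider problems of the form

$$\min_x\ \sum_{i=1}^N f_i(x_i)\quad\text{s.t.}\quad\sum_{i=1}^NA_ix_i=b,\qquad\|x_i\|\le1\ \text{ for all } i. \tag{1}$$

Here, $x_i\in\mathbb R^{n_i}$ with $n_i\le d$, and $f_i$ is convex and $1$-Lipschitz on the unit ball. The feasible set is nonempty and known to everybody. The function $f_i$ is known only to agent $i$.

In one *round*, a coordinator sends arbitrary instructions to the agents, and every agent replies with at most $s$ bits. All parties have unlimited memory and computing power, and they may share random numbers. At the end, the coordinator must output a feasible $\epsilon$-optimal point with probability at least $2/3$. Let $R(N,d,s,\epsilon)$ be the smallest number of rounds that suffices for all problems (1).

**Theorem 1** *For every $d\ge1$ there is a constant $C$ such that, for $N\ge16$, $s\ge C\log^2N$, and $0<\epsilon\le1/2$,*

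$$R(N,d,s,\epsilon)\le C\left(1+\sqrt N\Big(\frac{\log^2N}{s}\Big)^{2/d}\right)\log\log N\,\log\frac N\epsilon .$$

*The bound is achieved by a deterministic protocol.*

**Theorem 2** *Let $d\ge5$, $\sigma\ge0$, and*

$$0<\beta<\frac12-\frac{2(\sigma+3)}{d-4}.$$

*There is a constant $C$ such that, for all large $N$ and $e^{-\sqrt N}\le\epsilon\le N^{-C}$,*

$$R(N,d,N^\sigma,\epsilon)\ge N^\beta\log(1/\epsilon).$$

*This remains true if $b=0$ and all $f_i$ are strongly convex.*

**Corollary 1** *Let $d\ge5$, $\sigma,\gamma>0$, and $\alpha=\max\{0,1/2-2\sigma/d\}$. For every sufficiently large constant $C$ and all large $N$,*

$$N^{\alpha-\frac8{d-4}-\gamma}\le R(N,d,N^\sigma,N^{-C})\le N^{\alpha+\gamma}.$$

*Proof.* The upper bound follows from Theorem 1. The lower bound is trivial if its exponent is not positive. Otherwise $\sigma\le d/4$, so that $\frac{2(\sigma+3)}{d-4}-\frac{2\sigma}d\le\frac8{d-4}$, and Theorem 2 applies. ◇

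In particular, messages of $N^{d/4}$ bits permit polylogarithmically many rounds at inverse polynomial accuracy. With $N^\sigma$ bits and $0\le\sigma<d/4-4$, polynomially many rounds are necessary.

### 2.1 Relation to ALADIN

In an iteration of ALADIN [8, Algorithm 1], agent $i$ reports a local solution $y_i$, a subgradient $g_i$, a matrix $H_i$, and possibly the value $f_i(y_i)$. If these data are transmitted with at most $N^\sigma$ bits, the iteration is one round in the above sense. Thus, Theorem 2 covers every rule for choosing the matrices $H_i$. Under the same restriction, it covers dual decomposition, ADMM, higher order methods, and methods whose coordinator solves harder problems than a QP. For fixed $\sigma$, the exponent $\beta$ approaches $1/2$ as $d$ grows.

### 2.2 Tutorial example

To see where the power $2/d$ comes from, let $z$ range over the grid $\{1/Q,2/Q,\dots,1\}^d$, choose bits $b_z$, and set

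$$f(x)=\max_z\left\{\|z\|^2+b_zQ^{-2}+2z^{\mathsf T}(x-z)\right\}.$$

Distinct grid points have squared distance at least $Q^{-2}$, and hence $f(z)=\|z\|^2+b_zQ^{-2}$. A convex function can therefore store $Q^d$ bits in details of size $Q^{-2}$. Consequently, $s$ bits describe it only up to an error of order $s^{-2/d}$. The two theorems say that the number of rounds is roughly $\sqrt N$ times this error.

## 3 Convergence

This section proves Theorem 1. The coordinator keeps a list of all problems that are consistent with the replies, and it measures how much their solutions disagree.

### 3.1 Candidates and mass functions

We may assume $f_i(0)=0$. By compactness, there is a finite set of convex $1$-Lipschitz functions on $\mathbb R^{n_i}$, vanishing at $0$, that approximates every possible $f_i$ within $\epsilon/(8N)$ on the unit ball. Each agent replaces its function by such an approximation. This leaves a finite set $Z_0$ of problems, called *candidates*.

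For $p\in Z_0$, let $x=x(p)$ minimize $\sum_if_i(x_i)+\frac\mu2\|x\|^2$ over the feasible set, where $\mu=\epsilon/(2N)$. Choose $u_i\in\partial f_i(x_i)$ such that $-u-\mu x$ is normal to the feasible set at $x$. Marking the data of a second candidate $p'$ by primes, define

$$B_i(p,p')=f_i'(x_i')-f_i(x_i)-u_i^{\mathsf T}(x_i'-x_i).$$

This matrix has rank at most $D=d+2$, and $|B_i|\le4$. Monotonicity of the normal cone gives

$$\sum_i\big(B_i(p,p')+B_i(p',p)\big)=(u-u')^{\mathsf T}(x-x')\le-\mu\|x-x'\|^2. \tag{2}$$

A *mass function* for agent $i$ is a function $m:Z_0\to[0,\infty)$ such that $|B_i(p,p')|\le m(p)m(p')$ for all $p,p'$. Mass functions form a convex set, since the geometric mean is concave. For a probability distribution $\pi$ on $Z_0$, put

$$\Phi_i(\pi)=\inf_m\mathbb E_\pi m,\qquad\Phi(\pi)=\sum_i\Phi_i(\pi).$$

These functions are concave. For nonempty $Z\subseteq Z_0$, the minimax theorem yields

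$$M(Z):=\inf_{m_1,\dots,m_N}\ \max_{p\in Z}\sum_im_i(p)=\max_{\pi\text{ on }Z}\Phi(\pi). \tag{3}$$

We have $M(Z_0)\le2N$ and $\sum_i|B_i|\le M(Z)^2$ on $Z\times Z$.

**Lemma 1** *Let $\Pi$ be a nonempty set of distributions and let $W>\sup_{\pi,\pi'\in\Pi}\mathbb E_{\pi\times\pi'}|B_i|$. Then there is a mass function with $\mathbb E_\pi m\le2\sqrt{DW}$ for all $\pi\in\Pi$. In particular, $\Phi_i(\pi)\le2\sqrt{D\,\mathbb E_{\pi\times\pi}|B_i|}$ for every $\pi$.*

*Proof.* Write $B_i(p,p')=a(p)^{\mathsf T}b(p')$ with vectors in $\mathbb R^D$. For small $\lambda>0$, the norm

$$\|a\|_\Pi=\sup_{\pi'\in\Pi}\mathbb E_{p'\sim\pi'}|a^{\mathsf T}b(p')|+\lambda\|a\|$$

satisfies $\mathbb E_\pi\|a(p)\|_\Pi\le W$ for all $\pi\in\Pi$. By Auerbach's lemma, it admits a basis of unit vectors $e_1,\dots,e_D$ in which every coordinate of $a$ is bounded by $\|a\|_\Pi$. The function $n(p')=\sum_j|e_j^{\mathsf T}b(p')|$ thus satisfies $|B_i(p,p')|\le\|a(p)\|_\Pi\,n(p')$ and $\mathbb E_\pi n\le D$. Take $m=\sqrt{D/W}\,\|a\|_\Pi+\sqrt{W/D}\,n$. ◇

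Notice that $B_i(p,p')\ge0$ whenever $f_i=f_i'$. A short message enforces an approximate version of this inequality. We use Bronshtein's theorem [3]: the nonempty closed convex subsets of the unit ball in $\mathbb R^{d+1}$ have an $\eta$-net of cardinality $2^{O(\eta^{-d/2})}$ in the Hausdorff metric.

**Lemma 2** *Let $m\ge m_0>0$ be a mass function, let $|B_i|\le\Lambda m_0^2$ on $Z\times Z$ with $\Lambda\ge2$, and let $0<\eta<1$. Agent $i$ can send a message of $O(\eta^{-d/2}\log^2\Lambda)$ bits such that any $p,p'\in Z$ that produce the same message satisfy*

$$B_i(p,p')\ge-\eta\,m(p)m(p').$$

*Proof.* Replacing $m$ by $\min\{m,\Lambda m_0\}$ preserves the mass inequality on $Z\times Z$. Split $Z$ into $O(\log\Lambda)$ classes on which $m$ varies by at most a factor of $2$. The message has one part for each ordered pair $Y,Y'$ of classes. Let $W=\max_Ym\cdot\max_{Y'}m$.

Let $K$ be the convex hull of the points $(x_i',f_i'(x_i'))$ with $p'\in Y'$. By John's theorem, $K$ is contained in an ellipsoid $\mathcal E$ in its affine hull whose concentric copy, shrunk by the factor $d+1$, lies in $K$. In coordinates in which $\mathcal E$ is a unit ball, the agent describes $\mathcal E\cap\operatorname{epi}f_i$ within Hausdorff distance $\eta/(8(d+1))$, or reports that it is empty.

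Suppose that $p\in Y$ and $p'\in Y'$ produce the same description. Then $(x_i',f_i'(x_i'))$ is within distance $\eta/(4(d+1))$ of $\mathcal E\cap\operatorname{epi}f_i$. The affine function

$$(y,t)\mapsto t-f_i(x_i)-u_i^{\mathsf T}(y-x_i)$$

is nonnegative on $\operatorname{epi}f_i$. Its absolute value is at most $W$ on $K$, so it is $(d+1)W$-Lipschitz in these coordinates. Hence $B_i(p,p')\ge-\eta W/4\ge-\eta\,m(p)m(p')$. ◇

### 3.2 The protocol

Fix $0<\eta\le1/(64D)$ and set

$$\theta=\min\Big\{\frac12,\ \frac1{768\,D\eta\sqrt N}\Big\},\qquad e(\pi)=\sum_i\mathbb E_{\pi\times\pi}|B_i|.$$

---

**Algorithm 1: Mass reduction**

**Initialization:** Set $Z=Z_0$.

**Repeat:**

1. Set $M=M(Z)$ and $\Delta=\theta M$. If $M^2\le\mu\epsilon^2/(32N)$, return $x(p)$ for any $p\in Z$.
2. Choose mass functions $m_i\ge\Delta/(2N)$ with $\sum_im_i\le M+\Delta$ on $Z$.
3. While the set $\Pi=\{\pi\text{ on }Z\mid\Phi(\pi)\ge M-\Delta\}$ is nonempty, perform one round:
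   - Set $W=\sup_\Pi e$. Choose mass functions $\tilde m_i\ge\sqrt W$ with $\mathbb E_\pi\tilde m_i\le6\sqrt{DW}$ for all $\pi\in\Pi$.
   - Ask each agent $i$ for the messages of Lemma 2 for $m_i$ and for $\tilde m_i$.
   - Delete from $Z$ all candidates that would have produced different replies.

---

The functions $m_i$ measure progress. The functions $\tilde m_i$ prevent a few agents from carrying most of the uncertainty.

**Lemma 3** *Step 3 is well defined and ends after $O(\log\log N)$ rounds. Each message has $O(\eta^{-d/2}\log^2N)$ bits.*

*Proof.* For $\pi\in\Pi$, Lemma 1 and the Cauchy–Schwarz inequality give $M/2\le\Phi(\pi)\le2\sqrt{DNe(\pi)}$. Thus, as long as $\Pi$ is nonempty,

$$W_0:=\frac{M^2}{16DN}\le W\le M^2. \tag{4}$$

Since $\Pi$ is convex, all $\pi,\pi'\in\Pi$ satisfy $\mathbb E_{\pi\times\pi'}|B_i|\le4e(\frac{\pi+\pi'}2)\le4W$. We obtain $\tilde m_i$ by applying Lemma 1 with $5W$ and adding the constant $\sqrt W$. Both applications of Lemma 2 have $\Lambda=O(N^3)$, which gives the message length.

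Next, let $\pi$ belong to $\Pi$ after the round. It also belonged to $\Pi$ before. Write

$$e_i=\mathbb E_{\pi\times\pi}|B_i|,\qquad e_i^-=\mathbb E_{\pi\times\pi}(B_i)_-,\qquad\bar m_i=\mathbb E_\pi m_i,\qquad J=\{i\mid e_i\le4e_i^-\}.$$

By (2), we have $e(\pi)\le2\sum_ie_i^-$. The indices outside $J$ contribute at most $e(\pi)/2$ to the right-hand side. Therefore,

$$e(\pi)\le4\sum_{i\in J}e_i^-. \tag{5}$$

Lemma 2 gives $e_i^-\le\eta\bar m_i^2$ and $e_i^-\le36\eta DW$, and hence

$$e_i^-\le6\eta\,\bar m_i\sqrt{DW}. \tag{6}$$

For $i\in J$, Lemma 1 shows that $\Phi_i(\pi)\le4\sqrt{D\eta}\,\bar m_i\le\bar m_i/2$. All other indices satisfy $\Phi_i(\pi)\le\bar m_i$. Consequently,

$$M-\Delta\le\Phi(\pi)\le M+\Delta-\frac12\sum_{i\in J}\bar m_i,$$

that is, $\sum_{i\in J}\bar m_i\le4\Delta$. Together with (5) and (6), this yields

$$e(\pi)\le96\,\eta\Delta\sqrt{DW}\le\tfrac12\sqrt{W_0W}.$$

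Each round thus replaces $W/W_0$ by at most half its square root. By (4), this can happen only $O(\log\log N)$ times. ◇

*Proof of Theorem 1.* Choose $\eta$ as a suitable constant multiple of $(\log^2N/s)^{2/d}$. By (3), each execution of Step 3 multiplies $M(Z)$ by at most $1-\theta$. The algorithm therefore stops after $O(\theta^{-1}\log(N/\epsilon))$ executions, and Lemma 3 gives the number of rounds.

The true candidate is never deleted. Upon termination, (2) implies

$$\|x(p)-x(p')\|^2\le2M^2/\mu\le\epsilon^2/(16N)\qquad\text{for all }p,p'\in Z.$$

The objective is $\sqrt N$-Lipschitz, so returning the solution of a wrong candidate costs at most $\epsilon/4$. The regularization and the initial approximation each cost at most $\epsilon/4$. ◇

**Remark 1** *The proof applies without change to any known closed convex coupling constraint.* ◇

## 4 Lower bound

In the pointer chasing problem, Alice and Bob hold maps $\pi_A$ and $\pi_B$ from a set of $n$ numbered pointers to itself. Starting from a fixed pointer $z_0$, let $z_{\tau+1}=\pi_A(z_\tau)$ for even $\tau$ and $z_{\tau+1}=\pi_B(z_\tau)$ for odd $\tau$. We use the following result.

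**Proposition 1** ([9, Theorem 1.2 and Corollary 1.3]) *Every randomized protocol with $K-1$ alternating messages, starting with Alice, that finds the parity of $z_K$ with probability at least $2/3$ communicates $\Omega(n/K)$ bits.*

We encode $k$ steps of this process in such a way that two different chains of pointers rarely involve the same agent. The same agents are then reused at successively finer scales.

### 4.1 Pointers and routes

For $\gamma\in(0,1)$ and an integer $g\ge4$, define the constants

$$h=g^3,\qquad\nu=2g^4,\qquad\lambda=(2+\gamma)g^6,$$

$$w=\Big\lceil\frac{(\sigma+3)\lambda+1}g\Big\rceil,\qquad e=\Big\lceil\frac{gw}{d-4}\Big\rceil,\qquad h_0=\Big\lceil\frac{2e+\nu+2}{h-g}\Big\rceil.$$

Let $q$ be the smallest power of two with $q^\lambda\ge N$, and put

$$r=q^h,\qquad k=r^{h-h_0},\qquad\kappa=q^{1-\nu}.$$

As $g\to\infty$, we have

$$\frac{\log_qk}{\lambda}=\frac1{2+\gamma}-\frac{2(\sigma+3)}{d-4}-O(g^{-2}).$$

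Fix $\gamma$ small and then $g$ large, so that $k\ge N^{\beta'}$ for some $\beta'>\beta$. From now on, $N$ and hence $q$ are assumed to be large. Then $k$ is even and $k\le\sqrt N$.

Label the elements of the field $\mathbb F_q$ by $0,\dots,q-1$. A *pointer* is a polynomial $z(X,Y)$ over $\mathbb F_q$ of degree less than $g$ in $X$ and less than $w$ in $Y$. There are

$$n=q^{gw}\ge qN^{\sigma+3} \tag{7}$$

pointers. The *rows* of $z$ are $z(c,\cdot)$ for $1\le c\le h$, and its *columns* are $z(\cdot,y)$ for $y\in\mathbb F_q$. Its *entries* $z^1,\dots,z^{gw}$ are the labels of $z(c,y)$ for $1\le c\le g$ and $1\le y\le w$. They determine $z$. Splitting the entries into $d-4$ groups of at most $e$ digits in base $q$ defines an injective map $z\mapsto\hat z\in\mathbb Z^{d-4}$.

A *path* is an arbitrary sequence $P=(z_0,\dots,z_k)$ of pointers. Paths are routed through a tree of height $h$. Each inner node has $r^2$ children, indexed by $(j,v)\in\mathbb F_q^h\times\mathbb F_q^h$. We also number the vectors $j$ by $0,\dots,r-1$. Each node carries an interval of integer times, whose left end is denoted by $t$. The root carries $[0,k]$.

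- Nodes in the top $h-h_0$ levels are *sequential*. Their interval is cut into equal parts at $t=t_0<\dots<t_r$, and child $(j,v)$ receives $[t_j,t_{j+1}]$.
- Inner nodes in the remaining $h_0$ levels are *parallel*. They pass their interval $[t,t+1]$ to all children.

Every path *uses* the root. It uses the child $(j,v)$ of a node $G$ if it uses $G$ and $z_t(c,j_c)=v_c$ for $c=1,\dots,h$.

We need the following functions of a pair of paths $P,P'$.

- $U_G$ indicates that both paths use $G$.
- $\delta_\tau$ is the number of entries in which $z_\tau$ and $z_\tau'$ differ.
- $I_{\tau,T}$ indicates that $z_\tau$ and $z_\tau'$ agree in all columns listed in $T$.
- $E_\tau$ is the average of $I_{\tau,T}$ over $T\in\mathbb F_q^\nu$, and $\bar E_\tau=1-E_\tau$.
- At a given node, $R_j$ indicates that $z_t(c,j_c)=z_t'(c,j_c)$ for $c=1,\dots,h$.

The children of $G$ satisfy

$$\sum_vU_{(j,v)}=U_GR_j. \tag{8}$$

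### 4.2 Local certificates

Inequalities between such functions will be turned into additional agents. For this purpose, their slack must split into terms that take few values.

A *view* $\phi$ is specified by a node $G$, a time $\tau$ in its interval, a cut point $t_j$, one row, and at most $4\nu$ columns. If $G$ is not sequential, $t_j$ means $t$. The value $\phi(P)$ records whether $P$ uses $G$, together with the selected row and columns of $z_t$, $z_{t_j}$, and $z_\tau$.

Each level of the tree has at most $2r^{2h}$ pairs $(G,\tau)$, and a view takes at most $2q^{3(w+4\nu g)}$ values. The number of triples that consist of a view and two of its values is therefore

$$q^{2g^6+O(g^5)}. \tag{9}$$

The constant in the exponent depends only on $\sigma$. Since $N>(q/2)^\lambda$, this number is $o(N)$ if $g$ has been chosen large enough.

We write $F\preceq F'$ if $F'-F$ is a sum of nonnegative functions, each of which depends only on $(\phi(P),\phi(P'))$ for a single view $\phi$.

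The following rule will be used repeatedly. Suppose that an inequality is affine in each of $E_t,E_{t_j},E_\tau,R_j$ separately, and that it holds when these are replaced by arbitrary numbers in $\{0,1\}$. Then it holds in the sense of $\preceq$. Indeed, it is an average, over three independent tuples $T$, of inequalities that involve at most $3\nu+h$ columns.

**Lemma 4** *The following relations hold at every node.*

*(a) $1-I_{\tau,T}\preceq\delta_\tau$ if $T$ lists at most $4\nu$ columns. In particular, $\bar E_\tau\preceq\delta_\tau$ and $1-R_j\preceq\delta_t$.*

*(b) Let $\psi\ge0$ depend only on row $c$ of $z_\tau$ and $z_\tau'$, and vanish if these rows agree. Then $E_\tau\psi\preceq\kappa\psi$ and $\psi\preceq2(\max\psi)\bar E_\tau$. In particular, $E_\tau\delta_\tau\preceq\kappa\delta_\tau$ and $\delta_\tau\preceq2gw\bar E_\tau$.*

*(c) $\delta_t\sum_jR_j\preceq q^g\delta_t$.*

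*Proof.* We omit the time index. Let $I_T^c$ indicate agreement of row $c$ at the columns in $T$.

(a) A column is determined by its first $g$ values, so $1-I_T\preceq\sum_{c\le g}(1-I_T^c)$. Each summand is at most the number of differing entries in row $c$, and this comparison involves that row only.

(b) We have $I_T\psi\preceq I_T^c\psi$. If $\psi\ne0$, the two rows agree at fewer than $w$ points, and the average of $I_T^c$ is at most $(w/q)^\nu\le\kappa$. This proves the first relation. The second follows from

$$\psi=E\psi+\bar E\psi\preceq\kappa\psi+(\max\psi)\bar E.$$

The statements about $\delta$ follow by summing over the first $g$ rows.

(c) We have $\sum_jR_j=\prod_{c=1}^hn_c$, where $n_c$ counts the points at which the two versions of row $c$ agree. Fix $T\in\mathbb F_q^\nu$. Put $b_c=q$ if $I_T^c=1$ and $b_c=w$ otherwise, so that $n_c\le b_c$. In the identity

$$\prod_cb_c-\prod_cn_c=\sum_c\Big(\prod_{c'<c}b_{c'}\Big)(b_c-n_c)\prod_{c'>c}n_{c'},$$

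expand each $n_{c'}$ into $q$ indicators. Every resulting term is nonnegative and involves one row and at most $\nu+h$ columns.

If $I_T=0$, then $I_T^c=1$ holds for at most $g-1$ rows, because two distinct columns agree at no more than $g-1$ points. Thus $\prod_cb_c\preceq rI_T+w^hq^{g-1}$. Averaging over $T$ gives $\sum_jR_j\preceq rE+w^hq^{g-1}$. We multiply by $\delta$, which adds one column to each term, and apply (b). The claim follows from $r\kappa+w^hq^{g-1}\le q^g$. ◇

These certificates can be multiplied by $U_G$. Those with at most $\nu+h$ columns can also be multiplied by $E_t$ or $R_j$. In particular, (a) and (b) give

$$E_t(1-R_j)\preceq\kappa\delta_t,\qquad E_t\bar E_t\preceq\kappa\delta_t. \tag{10}$$

### 4.3 The tree inequality

For a leaf $G$, define

$$S_G=U_G\sum_{a=1}^{gw}\Big((z_{t+1}^a-z_{t+1}'^a)^2-q^2\|\hat z_t-\hat z_t'\|^2\Big).$$

This function is positive if both paths enter the leaf with the same pointer and leave with different ones. It is negative if they enter with different pointers. At a sequential node, let $S_G$ be the sum over its children. At a parallel node, let it be this sum divided by $r$. The next lemma shows that the positive contributions dominate.

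**Lemma 5** *For all $\tau\in[0,k]$, we have $S_{\rm root}\succeq2^{-h}E_0\bar E_\tau-\delta_0$.*

*Proof.* Say that $G$ has *type* $(\theta,\eta)$ if

$$S_G\succeq U_G\,(\theta E_t\bar E_\tau-\eta\delta_t)\qquad\text{for all }\tau\text{ in its interval.}$$

We proceed upwards from the leaves and suppress the factor $U_G$.

*Leaves.* Apply the identity $e\sum_ac_a^2-(\sum_ac_a)^2=\sum_{a<a'}(c_a-c_{a'})^2$ to the $e$ weighted digit differences of each coordinate of $\hat z_t-\hat z_t'$. It gives $\|\hat z_t-\hat z_t'\|^2\preceq eq^{2e}\delta_t$. Hence $S_G\succeq\delta_{t+1}-gweq^{2e+2}\delta_t$. By Lemma 4(a) and (10), leaves have type $(1,q^{2e+3})$.

*Parallel nodes.* Suppose that the children have type $(1,\eta)$. We have

$$R_jE_t\bar E_\tau\succeq E_t\bar E_\tau-E_t(1-R_j)\succeq E_t\bar E_\tau-\kappa\delta_t.$$

By (8) and Lemma 4(c), the node has type $(1,\kappa+q^{g-h}\eta)$. By the choice of $h_0$, the top parallel nodes have type $(1,3\kappa)$.

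*Sequential nodes.* Suppose that the children have type $(\theta,\eta)$, where $\theta\le1$ and

$$\eta':=2gw\eta\le\theta/(2r). \tag{11}$$

Put $V_\tau=E_t\bar E_\tau$. Checking values in $\{0,1\}$ shows that

$$R_jE_{t_j}\bar E_\tau\succeq V_\tau-V_{t_j}-E_t(1-R_j),\qquad R_j\bar E_{t_j}\preceq V_{t_j}+R_j\bar E_t.$$

Using (8), (10), and Lemma 4(a,b), we obtain for $\tau\in[t_j,t_{j+1}]$ that

$$\sum_vS_{(j,v)}\succeq R_j(\theta E_{t_j}\bar E_\tau-\eta\delta_{t_j})\succeq\theta(V_\tau-V_{t_j})-\eta'V_{t_j}-(\kappa+\eta'R_j)\delta_t.$$

Now let $\tau$ be any time in the interval of $G$. For each $j$, use this relation at the point of $[t_j,t_{j+1}]$ nearest to $\tau$. The sum over $j$ telescopes. With $V_t\preceq\kappa\delta_t$ and Lemma 4(c), we find

$$S_G\succeq\theta V_\tau-\eta'\sum_{j=0}^{r-1}V_{t_j}-\big((r+1)\kappa+\eta'q^g\big)\delta_t.$$

Average these relations with weight $1/2$ on the given time $\tau$ and weight $1/(2r)$ on each of $t_0,\dots,t_{r-1}$. By (11), each $V_{t_j}$ then has a nonnegative coefficient and can be dropped. Thus, $G$ has type $(\theta/2,\ (r+1)\kappa+2gwq^g\eta)$.

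By induction, nodes on the $a$-th sequential level from below have type $(2^{-a},\,3r\kappa q^{(g+1)a})$. Condition (11) holds throughout, and the second component stays below $1$, because $2h+1+(g+1)h<\nu$. ◇

Since $\bar E_\tau\preceq E_0\bar E_\tau+\bar E_0$, Lemmas 4 and 5 imply

$$\delta_\tau\preceq2^{h+1}gw\,(S_{\rm root}+2\delta_0)\qquad\text{for all }\tau. \tag{12}$$

### 4.4 The agents

A path assigns a *state* to each agent. Each agent also has a kernel $D_i=D_i^0+\zeta J_i$ on pairs of its states, where $\zeta>0$ is chosen below. There are three kinds of agents.

1. *Private agents*, one for each leaf $G$ and entry $a$. The state is $(z_t,z_{t+1}^a)$ if $P$ uses $G$, and "idle" otherwise. We set
$$D_i^0=r^{-h_0}U_G\big(q^2\|\hat z_t-\hat z_t'\|^2-(z_{t+1}^a-z_{t+1}'^a)^2\big),$$
and $J_i$ indicates that exactly one of the two states is idle.

2. *Link agents*, one for each entry $a$. The state is $(z_0^a,z_k^a)$. We set $D_i^0=-2(z_0^a-z_0'^a)^2$ and $J_i=(z_k^a-z_k'^a)^2$.

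3. *Slack agents*, one for each view $\phi$ and each ordered pair $v\ne v'$ of its attained values. The state tells whether $\phi(P)$ equals $v$, $v'$, or neither. We set $D_i^0=c_i\mathbf 1[\phi(P)=v,\ \phi(P')=v']$, and $J_i$ indicates that the two states differ.

By (9), there are at most $N$ agents. Their number is raised to $N$ by adding agents with a fixed quadratic objective whose variable is constrained to zero. These play no further role.

**Lemma 6** *There are $0\le c_i\le N^{O(1)}$ and $N^{-O(1)}\le\zeta\le r^{-h_0}$ such that*

$$\sum_iD_i(P,P')=0\qquad\text{for all paths }P,P'. \tag{13}$$

*Proof.* Let $-\Xi$ be the sum of the kernels $D_i^0$ of the private and link agents. Then $\Xi\succeq S_{\rm root}+2\delta_0$, so (12) gives $\delta_\tau\preceq O(1)\,\Xi$ for all $\tau$.

Let $X_G$ indicate that exactly one of the paths uses $G$. We have $X_{\rm root}=0$, and every child of $G$ satisfies

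$$X_{(j,v)}\preceq X_G+(1-R_j)\preceq X_G+\delta_t.$$

Hence $X_G\preceq O(1)\,\Xi$ for all nodes. This bounds $J_i$ for private agents. For link agents, $J_i\preceq q^2\delta_k$. The states of a slack agent can differ only if some component of its view differs, so Lemma 4(a,b) gives $J_i\preceq X_G+3(\delta_t+\delta_{t_j}+\delta_\tau)$.

Consequently, $\zeta\sum_iJ_i\preceq\Xi$ for some $\zeta$ in the stated range. This means that

$$\Xi-\zeta\sum_iJ_i=\sum_\phi C_\phi(\phi(P),\phi(P'))\qquad\text{with }C_\phi\ge0.$$

Taking $P=P'$ shows that $C_\phi(v,v)=0$ for all attained values $v$. Now set $c_i=C_\phi(v,v')$, which is at most $\max\Xi\le N^{O(1)}$. ◇

Every kernel vanishes on the diagonal and factors as

$$D_i(\alpha,\alpha')=\upsilon_i(\alpha)^{\mathsf T}\xi_i(\alpha')$$

in dimension at most $d$. For a private agent, take

$$\xi_i(\text{idle})=(1,0,\dots,0),\qquad\xi_i(z,y)=(1,\ 1,\ \hat z,\ y,\ q^2\|\hat z\|^2-y^2)\in\mathbb R^d.$$

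For a link agent, take $\xi_i(x,y)=(1,x,y,\zeta y^2-2x^2)$. For a slack agent, take the three unit vectors of $\mathbb R^3$. In each case, $\upsilon_i$ is obtained by expanding the kernel.

Let $\mathcal V$ be the span of the vectors $(\xi_i(P))_i$ over all paths $P$. The coupling constraint is $x\in\mathcal V$. It does not depend on $\pi_A$ or $\pi_B$. By (13), every vector $(\upsilon_i(P))_i$ is orthogonal to $\mathcal V$.

### 4.5 The objective functions

Let $\Gamma=N^{O(1)}$ be an upper bound on $q$, $1/\zeta$, $|D_i|$, $\|\xi_i\|$, and $\|\upsilon_i\|$. Put $\rho=1/(24\Gamma^2)$ and $\omega=1/(18\Gamma^3)$, and let $L\ge1$ be an integer. A sequence $\alpha=(\alpha_0,\dots,\alpha_{L-1})$ of states of an agent is called *admissible* in the following cases.

- For a private agent, every state is idle or of the form $(z,\pi(z)^a)$. Here, $\pi=\pi_A$ if its time $t$ is even and $\pi=\pi_B$ if $t$ is odd.
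- For a link agent, the first component of $\alpha_0$ is entry $a$ of the starting pointer, and the first component of $\alpha_{l+1}$ equals the second component of $\alpha_l$.
- For a slack agent, every sequence is admissible.

If two admissible sequences first differ at position $l$, then

$$D_i(\alpha_l,\alpha_l')\ge\zeta\ge1/\Gamma. \tag{14}$$

For two non-idle private states, this holds because $z\ne z'$ and $r^{-h_0}(q^2-(q-1)^2)\ge\zeta$. For link states, it holds because their first components agree. In the remaining cases, $D_i^0\ge0$ and $J_i=1$.

Omitting the agent index on the right-hand sides, define

$$x(\alpha)=\sum_l\rho^l\xi(\alpha_l),\qquad u(\alpha)=\sum_l\rho^l\upsilon(\alpha_l),\qquad\varphi(\alpha)=-\sum_{l<l'}\rho^{l+l'}D(\alpha_l,\alpha_{l'}),$$

$$F_i(x)=\max_{\alpha\text{ admissible}}\Big\{\varphi(\alpha)-u(\alpha)^{\mathsf T}(x-x(\alpha))+\omega\|x-x(\alpha)\|^2\Big\}.$$

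**Lemma 7** *Every admissible $\alpha$ satisfies $F_i(x(\alpha))=\varphi(\alpha)$.*

*Proof.* Let $\alpha,\alpha'$ be admissible sequences that first differ at position $l_0$. We must show that

$$\Theta:=\varphi(\alpha')-\varphi(\alpha)+u(\alpha)^{\mathsf T}(x(\alpha')-x(\alpha))\ge\omega\|x(\alpha')-x(\alpha)\|^2.$$

By definition,

$$\Theta=\sum_{l,l'}\rho^{l+l'}\big(D(\alpha_l,\alpha_{l'}')-D(\alpha_l,\alpha_{l'})\big)-\sum_{l<l'}\rho^{l+l'}\big(D(\alpha_l',\alpha_{l'}')-D(\alpha_l,\alpha_{l'})\big).$$

Terms with $l'<l_0$ vanish, and terms with $l<l_0\le l'$ cancel. The pair $l=l'=l_0$ contributes at least $\rho^{2l_0}/\Gamma$ by (14). The remaining terms have total absolute value at most

$$4\Gamma\rho^{2l_0}\big((1-\rho)^{-2}-1\big)\le12\Gamma\rho^{2l_0+1}.$$

Thus $\Theta\ge\rho^{2l_0}/(2\Gamma)$. The claim follows from $\|x(\alpha')-x(\alpha)\|\le3\Gamma\rho^{l_0}$. ◇

*Proof of Theorem 2.* Let $K=kL$, and cut the true pointer sequence into the paths $P_l=(z_{lk},\dots,z_{(l+1)k})$ for $0\le l<L$. Since $k$ is even, these paths induce an admissible sequence $\alpha^i$ for every agent. Put $x_i^*=x(\alpha^i)$ and $u_i^*=u(\alpha^i)$. Then $x^*\in\mathcal V$ and $u^*\perp\mathcal V$. By Lemma 7,

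$$\sum_iF_i(x_i)-\sum_iF_i(x_i^*)\ge\omega\|x-x^*\|^2\qquad\text{for all }x\in\mathcal V. \tag{15}$$

All vectors $x(\alpha)$ and $u(\alpha)$ have norm at most $2\Gamma$, and $F_i$ is $3\Gamma$-Lipschitz on the ball of this radius. Hence, the strongly convex functions

$$f_i(x_i)=F_i(2\Gamma x_i)/(6\Gamma^2)$$

define a problem of the form (1). By (15), every feasible $\epsilon$-optimal point $x$ satisfies $\|2\Gamma x-x^*\|^2\le108\Gamma^5\epsilon$.

Choose $L$ as the largest integer with $108\Gamma^5\epsilon\le\rho^{2L}$. If $C$ is large enough, the assumptions on $\epsilon$ give

$$1\le L\le\sqrt N,\qquad L=\Omega\big(\log(1/\epsilon)/\log N\big).$$

The solution $x_i^*$ of link agent $a$ has the coordinate $\sum_l\rho^lz_{(l+1)k}^a$. The point $x$ determines this number within $\rho^L$. Distinct digit strings give numbers that are at least $\rho^{L-1}/2>2\rho^L$ apart. Therefore, $x$ determines all entries of $z_K$.

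Finally, suppose that a protocol solves (1) in fewer than $K/2$ rounds. Alice can play the private agents with even times, and Bob those with odd times. Both can play the remaining agents and the coordinator. By exchanging the replies of each round, they find $z_K$ with at most $K-1$ messages and $O(KN^{1+\sigma})$ bits. Since $K\le N$, Proposition 1 gives $n=O(N^{\sigma+3})$. This contradicts (7) for large $q$. The number of rounds is thus at least $kL/2\ge N^\beta\log(1/\epsilon)$. ◇

## 5 Conclusions

This paper has determined how the number of rounds in separable convex optimization depends on the message size, up to an error of $8/(d-4)$ in the exponent, for Lipschitz objectives on bounded domains and unrestricted computation. For agents of large fixed dimension, Hessians and all other messages of a given polynomial size leave the worst case close to $\sqrt N$ rounds. Removing the polynomial dependence on $N$ is possible, and it takes messages of $N^{d/4-O(1)}$ bits. Two questions are not answered here: the exact exponent for each $d$, and whether the bound of Theorem 1 can be attained with polynomial computation.
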